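\documentclass{article}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\vol}{vol}
\title{Sharp consistency rates for the discrete modulus of continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete modulus of continuity measures the regularity of labeled data.
D\"olz and Multerer bounded its error by covering the domain with balls around the
$N$ data sites. In dimension $n$, their bound cannot decay faster than $N^{-1/n}$.
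We replace the covering by an analysis of pairs of sites. For independent sites in
any compact metric space and any continuous function, we obtain upper and lower
bounds on the error probability whose exponents agree up to an absolute constant.
For $C^s$ functions on closed Riemannian manifolds, $1<s\le2$, we prove the faster
rate $N^{-2s/(2n-1+s)}$ at scales bounded away from zero. Explicit sites attain it
uniformly, and independent sites attain it in $L^p$, $p<\infty$. No choice of sites
does better, and the rate saturates at $N^{-4/(2n+1)}$. We also determine the optimal
exponent in every $L^p$ norm when arbitrarily small scales are included.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
A data set comes without derivatives, but one can always compare the labels of nearby
sites. Let $(\X,d)$ be a compact metric space of diameter $T$, let $(\Y,d_\Y)$ be a
metric space, and let $f\colon\X\to\Y$ be continuous. Given sites
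$X_N=\{x_1,\ldots,x_N\}\subset\X$, the modulus of continuity and its discrete
counterpart are
\[
\omega(f,t)=\max_{\substack{x,x'\in\X\\ d(x,x')\le t}}d_\Y\big(f(x),f(x')\big),
\qquad
\omega_N(f,t)=\max_{\substack{x,x'\in X_N\\ d(x,x')\le t}}d_\Y\big(f(x),f(x')\big).
\]
The second quantity is computable from the data. It controls the compression of
labeled data \cite{DM25} and serves as a robustness measure for neural networks
\cite{DMP26}. Since its direct evaluation has quadratic cost, it matters how few
sites suffice to make the error
\[
E_N(f,t):=\omega(f,t)-\omega_N(f,t)\ge0
\]
small. We study this error for deterministic and for random sites.

\subsection{Literature review}
The central consistency theorem of D\"olz and Multerer, \cite[Theorem~3.6]{DM25},
states that
\begin{equation}\label{eq:DM}
E_N(f,t)\le\omega(f,t)-\omega(f,t-r)+2\omega(f,r),\qquad 0<r\le t,
\end{equation}
whenever the closed balls $B_{r/2}(x_i)$ cover $\X$. Their estimates in $L^p$ and for
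random sites are derived from it. If the sites are drawn independently from a
distribution $\bbP$, they bound the probability that the covering fails by
\begin{equation}\label{eq:DMprob}
\mathcal N(\X,r/4)\,\eta(r/4)^N,\qquad \eta(r):=\sup_{x\in\X}\big(1-\bbP(B_r(x))\big),
\end{equation}
where $\mathcal N$ is the covering number, see \cite[Section~4]{DM25}. On convex
domains, D\"olz, Multerer and Palma \cite{DMP26} simplify \eqref{eq:DM} to
$3\omega(f,r)$ and deduce rates for the associated seminorms. We know of no better
estimates for $E_N$. Moduli of smoothness on meshes were studied earlier in
\cite{Dit87,DP14}.

On a closed $n$-dimensional manifold, a covering requires $r\ge cN^{-1/n}$, and
subadditivity gives $2\omega(f,r)\ge r\,\omega(f,T)/T$. So \eqref{eq:DM} is at best
of order $N^{-1/n}$ for any nonconstant $f$, however smooth. For uniformly
distributed sites the order is $(\log N/N)^{1/n}$, see \cite{RS15}. In function
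recovery, Krieg and Sonnleitner \cite{KS21} showed that this logarithm can often be
avoided. The gain in our problem is a power of $N$.

Maxima over pairs of random points are known as $U$-max statistics, for which Lao and
Mayer \cite{LM07} prove limit laws by Poisson approximation. Our nonasymptotic tool,
Lemma~\ref{lem:pairs}, is related to Janson's inequality \cite{Jan90} and to the
birthday lemmas based on vertex covers in \cite{CFP24,Fei26}. Its proof reveals
neighborhoods one at a time, in the spirit of Kleitman and Winston \cite{KW82}. Our
deterministic sites use the classical difference basis made of one coarse and one
fine progression; see \cite{Lee56} for difference bases. The lower bounds use
Bakhvalov's method of averaging over test functions, see \cite{Nov88}.

\subsection{The approach taken}
The error at $t$ is small as soon as a single pair of sites is nearly extremal. For a
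$C^s$ function on a manifold, an extremal pair can be moved by $\delta$ in $2n-1$
directions at a loss of order $\delta^s$. Only a change of the distance between the
two points matters to first order. This suggests that the pairs with loss at most
$\varepsilon$ fill a volume of at least $c\,\varepsilon^{1+(2n-1)/s}$, which one of
the $N^2$ pairs of sites should meet once this volume exceeds $N^{-2}$. Three
questions arise.
\begin{enumerate}[label=(Q\arabic*)]
\item Can one set of sites achieve this for all $f$ and $t$ simultaneously?
\item Which quantity governs the error for independent sites?
\item Which rates are optimal?
\end{enumerate}

\subsection{Contributions}
For $1<s\le2$ and $1\le p\le\infty$, set
\begin{equation}\label{eq:exponents}
\kappa:=\frac{2s}{2n-1+s},\qquad
\mu:=\frac{4}{(n+1)s+3n-1},\qquad
\kappa_p:=\min\Big\{\kappa,\ \mu\Big(s+\frac1p\Big)\Big\}.
\end{equation}
Then $\kappa\ge\kappa_p\ge\mu s>1/n$, and $\kappa_p=\kappa$ for $p\le2$.
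\begin{enumerate}[label=(C\arabic*)]
\item On closed manifolds, we construct sites for which a second order version of
\eqref{eq:DM} holds for every continuous function with values in a normed space
(Theorem~\ref{thm:det}). For $C^s$ functions, the error is $O(N^{-\kappa})$
uniformly on $[a,T]$, $a>0$. This answers (Q1).
\item In the full generality of \cite{DM25}, we replace \eqref{eq:DMprob} by
two-sided bounds for each individual $f$ and $\bbP$ (Theorem~\ref{thm:general} and
Corollary~\ref{cor:general}). For $C^s$ functions on closed manifolds, they give the
exponent $\kappa$ in $L^p(a,T)$ and $\kappa_p$ in $L^p(0,T)$
(Corollary~\ref{cor:rates}). This answers (Q2).
\item We show that these exponents are optimal among all deterministic and random
sites (Corollary~\ref{cor:minimax}), and that smoothness beyond $s=2$ does not
improve $\kappa$ (Theorem~\ref{thm:saturation}). This answers (Q3).
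\end{enumerate}
The optimal rates are determined up to constants, except for two cases on $[0,T]$
in which a logarithmic gap remains: $p=\infty$, and one critical value of $p$ when
$s=2$. The lower bounds concern $\omega_N$ itself, and not estimators that first fit
a model to the data.

\subsection{Outline}
Section~\ref{sec:moduli} analyzes perturbations of extremal pairs.
Sections~\ref{sec:det} and~\ref{sec:emp} treat deterministic and empirical sites.
Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:examples} gives
examples, and Section~\ref{sec:conclusion} concludes.

\section{Moduli of continuity}\label{sec:moduli}
Except in Sections~\ref{sec:pairs} and~\ref{sec:general} and in the last example,
$\X$ is a smooth, compact, connected Riemannian manifold without boundary, of
dimension $n\ge1$, with geodesic distance $d$ and injectivity radius $\iota$, and
$\Y\ne\{0\}$ is a normed space. Splitting geodesics shows that $\omega(f,\cdot)$ is
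subadditive. By compactness, the maps $\exp_x$ are uniformly bi-Lipschitz on balls
of radius $3\iota/4$. Positive constants $c,C$ may change from line to line. They may
depend on $\X$ and on the parameters $s,p,a,b,c_0$ below, but never on $f$, $N$ or $t$.

\begin{definition}
The \emph{second modulus of smoothness} is
\[
\omega_2(f,r):=\sup\big\{\|f(\exp_xu)-2f(x)+f(\exp_x(-u))\|:
x\in\X,\ u\in T_x\X,\ |u|\le r\big\}.
\]
For $1<s\le2$, the class $\F_s$ consists of all $f$ such that, for every $x$, the map
$F=f\circ\exp_x$ is differentiable with
\[
\|DF(u)\|\le1,\qquad\|DF(u)-DF(u')\|\le|u-u'|^{s-1},\qquad|u|,|u'|\le\iota/2.
\]
\end{definition}

Every function of class $C^{1,s-1}$ is a multiple of an element of $\F_s$. For
$f\in\F_s$ we have $\omega(f,t)\le t$, and $\omega_2(f,r)\le2r^s$ for $r\le\iota/2$.

We need coordinates for the pairs close to a given one. A \emph{configuration} is a
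triple $\vartheta=(x,w,\tau)$ of a point $x$, a unit vector $w\in T_x\X$ and a length
$\tau\in[0,T]$. Let $x'=\exp_x(\tau w)$, and let $\Pi$ be the parallel transport from
$x$ to $x'$ along this geodesic. For $u,v\in T_x\X$ we write
\begin{equation}\label{eq:coordinates}
z(u):=\exp_xu,\qquad z'(u,v):=\exp_{x'}\Pi(u+v),\qquad
v=-\alpha w+v^\perp,\quad v^\perp\perp w.
\end{equation}
Thus $u$ translates the pair, $v^\perp$ turns it, and $\alpha$ shortens it. We call
$\vartheta$ \emph{extremal} for $(f,t)$ if $\tau\le t$ and
$\|f(x')-f(x)\|=\omega(f,t)$. Extremal configurations exist by compactness.

The next lemma is a standard Jacobi field estimate. It is valid also at the cut locus.

\begin{lemma}[Distance of a perturbed pair]\label{lem:jacobi}
There is $K>0$, depending only on $\X$, such that $|u|,|u+v|\le r\le1$ implies
\[
d\big(z(u),z'(u,v)\big)\le|\tau w+v|+Kr^2(\tau+|v|).
\]
\end{lemma}
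\begin{proof}
Let $\gamma(\xi)=\exp_x(\xi\tau w)$, with parallel transport $\Pi_\xi$, and let
$\Gamma(\xi,\lambda)=\exp_{\gamma(\xi)}\big(\lambda\Pi_\xi(u+\xi v)\big)$ for
$\xi,\lambda\in[0,1]$. For fixed $\xi$, the field $J=\partial_\xi\Gamma$ is a Jacobi
field along a geodesic of speed at most $r$, with $J(0)=\Pi_\xi\tau w$ and
$J'(0)=\Pi_\xi v$. The Jacobi equation gives $|J''|\le Cr^2|J|$, so
$|J|\le C(\tau+|v|)$ by Gronwall's inequality. Taylor's formula in a parallel frame
now yields $|J(1)|\le|\tau w+v|+Kr^2(\tau+|v|)$. This bounds the speed of the curve
$\Gamma(\cdot,1)$, which joins $z(u)$ to $z'(u,v)$.
\end{proof}

The following lemma is the source of all our faster rates. If a perturbation of an
extremal pair lost much, then the opposite perturbation would gain too much.

\begin{lemma}[Reflection at an extremal pair]\label{lem:reflection}
Let $f$ be continuous, $0<t\le T$, and let $\vartheta$ be extremal for $(f,t)$.
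Suppose that $z(u),z'(u,v)\in X_N$, where
\begin{equation}\label{eq:admissible}
|u|,|u+v|\le r\le1,\qquad|v|\le t,\qquad
\frac{|v^\perp|^2}{t}+2Ktr^2\le\alpha\le\frac t2.
\end{equation}
Then
\begin{equation}\label{eq:refl1}
E_N(f,t)\le\omega(f,2\alpha)+2\omega_2(f,r).
\end{equation}
If $f\in\F_s$ and $r\le r_0:=\min\{1,\iota/8\}$, then
\begin{equation}\label{eq:refl2}
E_N(f,t)\le2\alpha+Cr^{s-1}\min\{r,t\}.
\end{equation}
\end{lemma}
\begin{proof}
Since $|\tau-\alpha|\le t-\alpha$ and $t-\alpha\ge t/2$, we have
\[
|\tau w\pm v|\le\sqrt{(t\mp\alpha)^2+|v^\perp|^2}\le t\mp\alpha+|v^\perp|^2/t.
\]
By Lemma~\ref{lem:jacobi} and \eqref{eq:admissible}, the pair with coordinates $(u,v)$
has distance at most $t$, and the pair with coordinates $(-u,-v)$ has distance at
most $t+2\alpha$. Put
\[
\Delta(u,v):=f(z'(u,v))-f(z(u)),\qquad
\zeta:=\|\Delta(u,v)-2\Delta(0,0)+\Delta(-u,-v)\|.
\]
Then
\[
2\omega(f,t)=2\|\Delta(0,0)\|\le\omega_N(f,t)+\omega(f,t+2\alpha)+\zeta,
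\]
and subadditivity gives $E_N(f,t)\le\omega(f,2\alpha)+\zeta$. As
$\zeta\le2\omega_2(f,r)$, this proves \eqref{eq:refl1}, and also \eqref{eq:refl2}
for $r\le t$.

Let now $t<r\le r_0$. The map
$\Psi(\tau w,y):=\exp_x^{-1}\exp_{x'}\Pi y$ is smooth in the vectors $\tau w$ and
$y$, with bounds uniform in $x$. It satisfies $\Psi(\tau w,0)=\tau w$ and
$\Psi(0,y)=y$, so $\Psi(\tau w,y)=\tau w+y+O(\tau|y|)$. Hence, in the chart $\exp_x$,
the points $z'(\pm u,\pm v)$ and $z(\pm u)$ differ by $\tau w\pm v+O(tr)$, and they
lie within $2r$ of the origin. The H\"older condition on the derivative gives
\[
\Delta(\pm u,\pm v)=Df(x)(\tau w\pm v)+O(tr^{s-1}),\qquad
\Delta(0,0)=Df(x)\tau w+O(tr^{s-1}).
\]
The linear terms cancel in $\zeta$, so $\zeta\le Ctr^{s-1}$.
\end{proof}

\section{Consistency for deterministic data sites}\label{sec:det}
\subsection{Nets with rulers}
Lemma~\ref{lem:reflection} needs only a rough location of the two sites, but a precise
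value of $\alpha$. We therefore attach coarse and fine rulers to the points of a net.

Let $h>0$, $m\in\mathbb N$ and $L:=\lceil8\sqrt n\,\rceil$. Take a maximal
$h$-separated set $Q\subset\X$, and an orthonormal basis $w_{q,1},\ldots,w_{q,n}$ of
$T_q\X$ for each $q\in Q$. Define
\[
X(h,m):=\Big\{\exp_q\Big(\frac{j\ell}{m}\,w_{q,k}\Big):
q\in Q,\ 1\le k\le n,\ \ell\in\{h,h/m\},\ j\in\mathbb Z,\ |j|\le Lm\Big\}.
\]
For $h\le T$, this set has at most $Cmh^{-n}$ points.

\begin{lemma}[Rulers resolve distances]\label{lem:rulers}
There is $h_0>0$ such that the following holds for $h\le h_0$. For every configuration
and every $\alpha_0\in[0,2h]$, there are $u,v$ with $z(u),z'(u,v)\in X(h,m)$ and
\[
|u|,|u+v|\le(L+1)h,\qquad|\alpha-\alpha_0|\le h/m^2.
\]
\end{lemma}
\begin{proof}
Let $\varphi_1(z)=\langle w,\exp_x^{-1}z\rangle$ and
$\varphi_2(z')=\langle\Pi w,\exp_{x'}^{-1}z'\rangle$, so that
$\alpha=\varphi_1(z)-\varphi_2(z')$. These functions have unit gradients at $x$ and
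$x'$, respectively, and uniformly bounded Hessians nearby. Choose $q_1,q_2\in Q$
within distance $h$ of $x$ and $x'$. Then $|\varphi_i(q_i)|\le h$.

For $i=1,2$, select the basis vector at $q_i$ along which $\nabla\varphi_i(q_i)$ has
the largest component in absolute value. If $h_0$ is small, then along the
corresponding geodesic, up to length $Lh$ in both directions, the derivative of
$\varphi_i$ has constant sign and absolute value in $[1/(2\sqrt n),2]$. So for
$\ell\in\{h,h/m\}$, every number in $\varphi_i(q_i)+[-4\ell,4\ell]$ is within
$\ell/m$ of the value of $\varphi_i$ at a site on this geodesic segment.

We have $|\varphi_2(q_2)+\alpha_0-\varphi_1(q_1)|\le4h$. The case $i=1$, $\ell=h$
thus gives a site $z$ with $|\varphi_1(z)-\alpha_0-\varphi_2(q_2)|\le h/m$. The case
$i=2$, $\ell=h/m$ then gives a site $z'$ with
$|\varphi_1(z)-\alpha_0-\varphi_2(z')|\le h/m^2$. These sites are within $(L+1)h$ of
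$x$ and $x'$.
\end{proof}

\subsection{Pointwise approximation}
\begin{theorem}[Second order error bound at $t$]\label{thm:det}
Let $X_N=X(h,m)$ with $h\le h_0$, where $h_0$ depends only on $\X$. For every
continuous $f\colon\X\to\Y$ and all $0<t\le T$,
\[
E_N(f,t)\le\omega\Big(f,\frac{4h}{m^2}+\frac{Ch^2}{t}\Big)+2\omega_2\big(f,(L+1)h\big).
\]
\end{theorem}
\begin{proof}
Put $r=(L+1)h$ and $\alpha_1=(4+2KT^2)r^2/t$. We may assume $r\le r_0$. Fix $C_0$ so
large that $t\ge C_0h$ implies $\alpha_1\le h$, $2r\le t$ and $3h\le t/2$. For such
$t$, apply Lemma~\ref{lem:rulers} to an extremal configuration, with
$\alpha_0=\alpha_1+h/m^2$. We obtain a pair of sites with $|v|\le2r$ and
$\alpha_1\le\alpha\le\alpha_1+2h/m^2\le3h$. This pair satisfies
\eqref{eq:admissible}, so \eqref{eq:refl1} gives the claim. For $t<C_0h$ we simply
use $E_N(f,t)\le\omega(f,t)\le\omega(f,C_0^2h^2/t)$.
\end{proof}

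\begin{corollary}[$N$-term approximation rate]\label{cor:det}
Let $1<s\le2$ and $0<a\le T$. For every $N$ there is a set of at most $N$ sites with
\[
\sup_{f\in\F_s}\ \sup_{a\le t\le T}E_N(f,t)\le CN^{-\kappa}.
\]
\end{corollary}
\begin{proof}
It suffices to consider large $N$. For $m=\lceil h^{(1-s)/2}\rceil$, the set $X(h,m)$
has at most $Ch^{-s/\kappa}$ points. Theorem~\ref{thm:det} bounds the error by
$C(h^s+h^2/a)\le Ch^s$. Take for $h$ a sufficiently large multiple of $N^{-\kappa/s}$.
\end{proof}

\section{Consistency for empirical data sites}\label{sec:emp}
In this section, $N\ge2$ and the sites are independent with a common Borel
distribution $\bbP$. In the first two subsections, $\X$ is any compact metric space,
$\Y$ is any metric space, and $\bbP$ is arbitrary.

\subsection{Random pairs}\label{sec:pairs}
The measure of a set of pairs does not determine whether a sample will hit it, because
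most of the pairs may have an endpoint in one small set $A$. The next definition
accounts for this obstruction.

\begin{definition}
The \emph{pair capacity} of a symmetric Borel set $G\subset\X\times\X$ at size
$\nu>0$ is
\[
\Lambda_\nu(G):=\inf_{A\subset\X\text{ Borel}}
\Big\{\nu\,\bbP(A)+\nu^2\,(\bbP\otimes\bbP)\big(G\cap(A^c\times A^c)\big)\Big\}.
\]
\end{definition}
Clearly $\Lambda_\nu\le\nu$, and $\Lambda_{k\nu}\ge k\Lambda_\nu$ for $k\ge1$.

\begin{lemma}[Probability of missing a set of pairs]\label{lem:pairs}
Let $\pi_N$ be the probability that $(x_i,x_j)\notin G$ for all $i\ne j$. Then
$\pi_N\le e^{-\Lambda_N(G)/8}$. If $\Lambda_N(G)<N/16$, then also
$\pi_N\ge e^{-10\Lambda_N(G)}$.
\end{lemma}
\begin{proof}
Write $\Lambda=\Lambda_N(G)$, $G_x=\{x':(x,x')\in G\}$,
$g_A(x)=\bbP(G_x\setminus A)$ and $A_k=\bigcup_{i\le k}G_{x_i}$, with
$A_0=\emptyset$. Let $F_k$ be the event that $x_{i+1}\notin A_i$ for all $i<k$. Then
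$\pi_N=\Pr(F_N)$.

\emph{Upper bound.} For any Borel set $A$, testing the infimum with
$A\cup\{g_A>1/N\}$ gives
\begin{equation}\label{eq:test}
\bbP(A)+\int_{A^c}\min\{1,Ng_A\}\dd\bbP\ge\frac{\Lambda}{N}.
\end{equation}
Let $m=\lfloor N/2\rfloor\ge N/3$ and $Z_k=\mathbf 1_{F_k}e^{-m\bbP(A_k)}$. We have
$\bbP(A_{k+1})=\bbP(A_k)+g_{A_k}(x_{k+1})$. The inequality
$e^{-y/3}\le1-\frac14\min\{1,y\}$, $y\ge0$, and \eqref{eq:test} therefore yield
\[
\bbE[Z_{k+1}\mid x_1,\ldots,x_k]
=Z_k\int_{A_k^c}e^{-mg_{A_k}}\dd\bbP\le Z_k\Big(1-\frac{\Lambda}{4N}\Big).
\]
On $F_N$, the event $F_{N-m}$ occurs and the last $m$ sites avoid $A_{N-m}$. Hence
\[
\pi_N\le\bbE[Z_{N-m}]\le\Big(1-\frac{\Lambda}{4N}\Big)^{N-m}\le e^{-\Lambda/8}.
\]

\emph{Lower bound.} Take $A$ with $\lambda:=N\bbP(A)+N^2q\le N/16$, where
$q=\int_{A^c}g_A\dd\bbP$. By Markov's inequality, $B=A\cup\{g_A>1/(4N)\}$ satisfies
$\bbP(B)\le\bbP(A)+4Nq\le1/4$. Consider the modified process, with expectation
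$\bbE'$, in which $x_{k+1}$ is drawn from $\bbP$ conditioned on the complement of
$B\cup A_k$. It is well defined, since inductively
\[
u_k:=\bbP(B\cup A_k)\le\bbP(B)+\sum_{i\le k}g_A(x_i)\le\frac12.
\]
Each conditional law has density at most $2$ and vanishes on $A$, so
$\bbE'[g_A(x_i)]\le2q$. It follows that
$\sum_{k<N}\bbE'[u_k]\le N\bbP(B)+N^2q\le5\lambda$. For the original process, the
probability that $x_{k+1}\notin B\cup A_k$ for all $k<N$ equals
$\bbE'\prod_{k<N}(1-u_k)$. Since $1-u\ge e^{-2u}$ on $[0,1/2]$, Jensen's inequality
gives $\pi_N\ge e^{-10\lambda}$. Finally, let $\lambda$ tend to $\Lambda$.
\end{proof}

\subsection{Consistency in compact metric spaces}\label{sec:general}
For $0\le\varepsilon<\omega(f,t)$, the set of nearly extremal pairs is
\[
G(t,\varepsilon):=\big\{(x,x'):d(x,x')\le t,\
d_\Y(f(x),f(x'))\ge\omega(f,t)-\varepsilon\big\}.
\]
We abbreviate $\Lambda_\nu(t,\varepsilon):=\Lambda_\nu(G(t,\varepsilon))$.

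\begin{theorem}[Two-sided error probability for fixed $t$]\label{thm:general}
Let $f\colon\X\to\Y$ be continuous, $t>0$ and $0\le\varepsilon<\omega(f,t)$. Then
\[
\Pr\big(E_N(f,t)>\varepsilon\big)\le e^{-\Lambda_N(t,\varepsilon)/8}.
\]
If $\Lambda_N(t,\varepsilon)<N/16$, then also
\[
\Pr\big(E_N(f,t)>\varepsilon\big)\ge e^{-10\Lambda_N(t,\varepsilon)}.
\]
\end{theorem}
\begin{proof}
The set $G(t,\varepsilon)$ is closed, symmetric and disjoint from the diagonal. We
have $E_N(f,t)>\varepsilon$ exactly when it contains no pair of sites. Apply
Lemma~\ref{lem:pairs}.
\end{proof}

The lower bound is missing only when the probability is already at most $e^{-N/128}$.
In all other cases, no estimate for this probability can improve the exponent by more
than an absolute factor. The modulus $\omega(f,\cdot)$ need not be continuous. The
next result determines the $L^p$ error of each individual function, up to an absolute
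factor in the sample size and an exponentially small term.

\begin{corollary}[Two-sided error bound in $L^p(a,b)$]\label{cor:general}
Let $f$ be continuous, $0\le a<b\le T$, $1\le p<\infty$, and
\[
S_\nu:=\int_a^b\int_0^{\omega(f,t)}p\,\varepsilon^{p-1}
e^{-\Lambda_\nu(t,\varepsilon)}\dd\varepsilon\dd t.
\]
Then
\[
S_{10N}-(b-a)\,\omega(f,b)^pe^{-N/2}\le\bbE\|E_N(f,\cdot)\|_{L^p(a,b)}^p\le S_{N/8}.
\]
\end{corollary}
\begin{proof}
The integrand is measurable, as the infimum defining $\Lambda_\nu$ may be restricted
to a countable algebra generating the Borel sets. Theorem~\ref{thm:general} and
$\Lambda_{k\nu}\ge k\Lambda_\nu$ give
\[
e^{-\Lambda_{10N}(t,\varepsilon)}-e^{-N/2}\le\Pr\big(E_N(f,t)>\varepsilon\big)
\le e^{-\Lambda_{N/8}(t,\varepsilon)},
\]
where the left-hand side is negative if $\Lambda_N(t,\varepsilon)\ge N/16$. Multiply
by $p\varepsilon^{p-1}$ and integrate.
\end{proof}

\begin{remark}\label{rem:holder}
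The covering number in \eqref{eq:DMprob} can be removed directly. The proof of
\eqref{eq:DM} only needs a site in each of the two balls of radius $r/2$ around a pair
attaining $\omega(f,t-r)$. So, for fixed $f$ and $t$, inequality \eqref{eq:DM} fails
with probability at most $2\eta(r/2)^N$.
\end{remark}

\subsection{Pointwise rates on manifolds}
We return to closed manifolds and assume that $\bbP\ge c_0\vol$ for some $c_0>0$.
Let $1<s\le2$. In addition to \eqref{eq:exponents}, define
\[
\theta:=\frac ns+\frac{n+1}2,\qquad\beta:=\frac{n-1}{2\theta},\qquad
\phi_M(t):=M^{-\kappa}+M^{-\mu s}\min\{1,M^{-\mu}/t\}^\beta,\quad M\ge1.
\]
Direct calculation shows that $\kappa\le4/3$, $0\le\beta<1/2$, and
\begin{equation}\label{eq:identity}
\mu(s+\beta)=2/\theta\ge\kappa,\qquad
\text{with equality exactly if }(2-s)(n-1)=0.
\end{equation}

\begin{theorem}[Error bound at all scales]\label{thm:random}\leavevmode
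\begin{enumerate}[label=(\roman*)]
\item For $f\in\F_s$, $0<t\le T$ and $\lambda\ge1$,
\[
\Pr\big(E_N(f,t)>C\lambda\phi_N(t)\big)\le e^{-c\sqrt\lambda}.
\]
\item Let $M=N/\sqrt{\log N}$. With probability at least $1-CN^{-2}$, we have
$E_N(f,t)\le C\phi_M(t)$ simultaneously for all $f\in\F_s$ and all $0<t\le T$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: a box of nearly extremal pairs.} For $0<\varepsilon\le c_1t$, put
\[
\delta=\varepsilon^{1/s},\qquad\rho=\delta\max\{1,\delta/t\}^{1/(s-1)},\qquad
\sigma=\min\{\delta,\sqrt{\varepsilon t}\}.
\]
Then $\sigma\le\rho$ and $\rho^{s-1}\min\{\rho,t\}=\varepsilon$. Let
$K_1=1+18K\max\{1,T\}$. Because $s>1$ and $t\le T$, we can fix $c_1>0$ so small that
$4K_1\varepsilon\le\sigma\le t/2$ and $3\rho\le r_0$. For a configuration $\vartheta$,
define two sets of pairs $(z(u),z'(u,v))$ by
\begin{align*}
H_\vartheta&:\quad|u|\le\rho,\quad|v^\perp|\le\sigma,\quad
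K_1\varepsilon\le\alpha\le4K_1\varepsilon,\\
H_\vartheta^\circ&:\quad|u|\le\rho/2,\quad|v^\perp|\le\sigma/2,\quad
2K_1\varepsilon\le\alpha\le3K_1\varepsilon.
\end{align*}
Pairs in $H_\vartheta$ satisfy \eqref{eq:admissible} with $r=3\rho$. Indeed,
$|v|\le2\sigma$, $\sigma^2/t\le\varepsilon$, and
$t\rho^2\le\max\{1,T\}\varepsilon$, since $\rho\le1$ and $s\le2$. If $\vartheta$ is
extremal for $(f,t)$ and $H_\vartheta$ contains a pair of sites, then
\eqref{eq:refl2} gives
\begin{equation}\label{eq:hit}
E_N(f,t)\le C_1\varepsilon.
\end{equation}
We take $C_1\ge1/c_1$. Then \eqref{eq:hit} holds unconditionally for
$\varepsilon>c_1t$, because $E_N(f,t)\le t$. From now on we assume
$\varepsilon\le c_1t$.

\emph{Step 2: the capacity of the box.} Let $V=\rho^n\sigma^{n-1}\varepsilon$. The
change of variables $(u,v)\mapsto(u,u+v)$ preserves Lebesgue measure. So
$H_\vartheta^\circ$ has product volume at least $cV$, and its sections in either
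variable have volume at most $C\sigma^{n-1}\varepsilon$. If $\vol(A)\le c'\rho^n$ with
a small constant $c'$, at least half of the volume of $H_\vartheta^\circ$ therefore
lies in $A^c\times A^c$. Otherwise $\bbP(A)\ge c_0c'\rho^n$. Applying
Lemma~\ref{lem:pairs} to the union of $H_\vartheta^\circ$ and its transpose, we obtain
\begin{equation}\label{eq:miss}
\Pr(H_\vartheta^\circ\text{ contains no pair of sites})\le e^{-c\min\{N\rho^n,\,N^2V\}}.
\end{equation}

\emph{Step 3: the choice of $\varepsilon$.} We claim that, for $M,\lambda\ge1$,
\begin{equation}\label{eq:volume}
\varepsilon=\lambda\phi_M(t)\quad\text{implies}\quad V\ge\lambda M^{-2}.
\end{equation}
If $\sigma=\delta$, then $V\ge\delta^{2n-1+s}=\varepsilon^{2/\kappa}\ge\lambda M^{-2}$.
If $\sigma=\sqrt{\varepsilon t}$, we use $\rho\ge\delta\max\{1,\delta/t\}$,
$\delta\ge M^{-\mu}$ and \eqref{eq:identity} to get
\[
V\ge\varepsilon^\theta\max\{t,\delta\}^{(n-1)/2}
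\ge\big(\varepsilon\max\{t,M^{-\mu}\}^\beta\big)^\theta
\ge\big(\lambda M^{-\mu(s+\beta)}\big)^\theta\ge\lambda M^{-2}.
\]
For $M=N$ we have $N^2V\ge\lambda$, and $V\le\rho^{2n}$ gives
$N\rho^n\ge\sqrt\lambda$. Now (i) follows from \eqref{eq:hit} and \eqref{eq:miss}.

\emph{Step 4: uniformity.} We may assume that $N$ is large. Let $M=N/\sqrt{\log N}$
and $\varepsilon=\lambda\phi_M(t)\ge N^{-2}$. Then $N^2V\ge\lambda\log N$ by
\eqref{eq:volume}, and
\[
N\rho^n\ge N^{1-n\kappa/s}=N^{(s-1)/(2n-1+s)}.
\]
For a fixed pair of points within distance $\iota/2$ of $x$ and $x'$, the quantities
$|u|$, $|v^\perp|$ and $\alpha$ are locally Lipschitz in $\vartheta$, with a uniform
constant. Since $\varepsilon\le\sigma\le\rho$, it follows that
$H_{\vartheta'}^\circ\subset H_\vartheta$ whenever $\vartheta$ and $\vartheta'$ are
within distance $c\varepsilon$. The configurations form a compact manifold with
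boundary of dimension $2n$, so they admit a $c\varepsilon$-net of at most $CN^{4n}$
points.

Apply \eqref{eq:miss} to all $t\in N^{-2}\mathbb N\cap(0,T]$ and all points of the
corresponding nets. For a sufficiently large constant $\lambda$, the failure
probabilities sum to at most $CN^{-2}$. Outside this event, \eqref{eq:hit} holds for
all $f\in\F_s$ at all these $t$. For any other $t\ge N^{-2}$, let $t'$ be the
preceding grid point. Then $E_N(f,t)\le E_N(f,t')+N^{-2}$ and
$\phi_M(t')\le2\phi_M(t)$. For $t<N^{-2}$ we have $E_N(f,t)\le N^{-2}$. As
$N^{-2}\le\phi_M(t)$, this proves (ii).
\end{proof}

\subsection{Rates on intervals}
We call the case $a=0$, $s=2$, $n\ge2$, $p=(2n+1)/(n-1)$ \emph{critical}.

\begin{corollary}[Rates in $L^p(a,b)$]\label{cor:rates}
Let $f\in\F_s$ and $0\le a<b\le T$. Put $\varrho=\kappa$ if $a>0$, and
$\varrho=\kappa_p$ if $a=0$. For $1\le p<\infty$,
\[
\big(\bbE\|E_N(f,\cdot)\|_{L^p(a,b)}^p\big)^{1/p}\le CN^{-\varrho},
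\]
with an additional factor $(\log N)^{1/p}$ in the critical case. For $p=\infty$,
\[
\bbE\|E_N(f,\cdot)\|_{L^\infty(a,b)}\le C\big(N/\sqrt{\log N}\big)^{-\varrho}.
\]
\end{corollary}
\begin{proof}
Let $p<\infty$. Theorem~\ref{thm:random}(i) gives
$\bbE[E_N(f,t)^p]\le C\phi_N(t)^p$, so it remains to bound $\|\phi_N\|_{L^p(a,b)}$.
For $t\ge a>0$, \eqref{eq:identity} gives $\phi_N(t)\le CN^{-\kappa}$. On $(0,T)$, the
$L^p$ norm of the second term of $\phi_N$ is at most a constant times
\[
N^{-\mu(s+1/p)}\ \text{ if }p\beta>1,\qquad
N^{-2/\theta}(\log N)^{1/p}\ \text{ if }p\beta=1,\qquad
N^{-2/\theta}\ \text{ if }p\beta<1.
\]
By \eqref{eq:identity}, the last two expressions are $O(N^{-\kappa})$ outside the
critical case. For $p=\infty$, use Theorem~\ref{thm:random}(ii), together with
$E_N\le T$ on the exceptional event.
\end{proof}

\section{Optimality of the rates}\label{sec:lower}
We construct random real-valued functions for which every fixed set of at most $N$
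sites has a large error on average. Probabilities and expectations in the first three
subsections refer to the function only.

\subsection{Random geodesics}
Draw a unit tangent vector $w$, with base point $o$, from the normalized Liouville
measure. Set $\gamma(\tau)=\exp_o((\iota/4+\tau)w)$ for
$\tau\in I_0:=[-\iota/8,\iota/2]$. The geodesic flow preserves the Liouville measure.
So for each $\tau$, the point $\gamma(\tau)$ is uniformly distributed, and given this
point, $\dot\gamma(\tau)$ is a uniformly distributed unit vector.

Fix a smooth function $\chi$ such that $0\le\chi'\le1$, $\chi'=1$ on
$[\iota/8,3\iota/4]$, and $\chi'$ has compact support in $(0,\iota)$. Then
$g:=\chi(d(o,\cdot))$ is $1$-Lipschitz and smooth, with bounds on all derivatives
that are independent of $w$. For $\tau\le\tau'$ in $I_0$,
\begin{equation}\label{eq:calibration}
g(\gamma(\tau'))-g(\gamma(\tau))=d(\gamma(\tau),\gamma(\tau'))=\tau'-\tau,\qquad
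\nabla g(\gamma(\tau))=\dot\gamma(\tau).
\end{equation}

\begin{lemma}[Passing near two points]\label{lem:count}
Let $\tau,\tau'\in I_0$ with $\tau'-\tau\ge a>0$. For all $z,z'\in\X$ and $\delta>0$,
\[
\Pr\big(\gamma(\tau)\in B_\delta(z),\ \gamma(\tau')\in B_\delta(z')\big)\le C\delta^{2n-1}.
\]
\end{lemma}
\begin{proof}
The first condition has probability at most $C\delta^n$. Given $\gamma(\tau)$, the
bi-Lipschitz property of the exponential map shows that the second one confines
$\dot\gamma(\tau)$ to a set of diameter at most $C\delta/a$. Such a set has
probability at most $C\delta^{n-1}$.
\end{proof}

We perturb $g$ by bumps. Fix a smooth $\psi\colon[0,\infty)\to[0,1]$ that equals $1$
on $[0,1/4]$ and $0$ on $[1/2,\infty)$. For small $\delta>0$, put
$\psi_y:=\delta^s\psi(d(y,\cdot)/\delta)$. A signed sum of such bumps with
$\delta$-separated centers has first derivatives $O(\delta^{s-1})$ and second
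derivatives $O(\delta^{s-2})$. Since
$\min\{\delta^{s-1},\delta^{s-2}r\}\le r^{s-1}$, adding it to $g$ gives a function in
$C\F_s$. In the next two proofs we omit the final division by this constant.

\subsection{Lower bounds at fixed and at small scales}
\begin{theorem}[Lower bound at fixed scales]\label{thm:lower1}
Let $1<s\le2$ and $0<a<b\le\iota/4$. For every $N$ there is a random $f\in\F_s$ such
that every set of at most $N$ sites satisfies
\[
\bbE\|E_N(f,\cdot)\|_{L^1(a,b)}\ge cN^{-\kappa}.
\]
\end{theorem}
\begin{proof}
Let $\delta=c_2N^{-\kappa/s}$ with a small constant $c_2$, and let
$m=\lceil\sqrt{(b-a)/\delta}\,\rceil$. Define
\[
y_i=\gamma(-i\delta),\quad y_j'=\gamma(a+jm\delta),\quad0\le i,j<m,\qquad
f=g+\sum_j\psi_{y_j'}-\sum_i\psi_{y_i}.
\]
For small $c_2$, all parameters lie in $I_0$ and the centers are $\delta$-separated.
The distances $d(y_i,y_j')$ take each value $a+k\delta$, $0\le k<m^2$, exactly once.
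The set
\[
I=[a,b]\cap\bigcup_{0\le k<m^2}[a+k\delta,\ a+(k+\tfrac14)\delta]
\]
has measure at least $(b-a)/4$. For $t\in I$ there are $i,j$ such that
$\gamma(t-i\delta)\in B_{\delta/4}(y_j')$. Comparing this point with $y_i$ and using
\eqref{eq:calibration} gives $\omega(f,t)\ge t+2\delta^s$.

Suppose that $t\in I$ and $E_N(f,t)<\delta^s$. Then there are sites $z,z'$ with
$d(z,z')\le t$ and $f(z')-f(z)>t+\delta^s$. Since $g$ is $1$-Lipschitz and each bump
has height $\delta^s$, this forces
\[
z\in B_{\delta/2}(y_i),\quad z'\in B_{\delta/2}(y_j')\quad\text{for some }i,j,
\qquad d(z,z')\le t<d(z,z')+\delta^s.
\]
For a fixed pair $z,z'$, at most three index pairs $(i,j)$ are possible, because
$|a+(jm+i)\delta-d(z,z')|\le\delta$. By Lemma~\ref{lem:count}, the expected measure of
$\{t\in I:E_N(f,t)<\delta^s\}$ is therefore at most
\[
CN^2\delta^{2n-1}\delta^s=Cc_2^{2n-1+s}\le(b-a)/8,
\]
if $c_2$ is small. The expected $L^1$ error is thus at least $\delta^s(b-a)/8$.
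\end{proof}

At small scales there is a second obstruction, which comes from the direction of a pair.

\begin{theorem}[Lower bound at small scales]\label{thm:lower2}
Let $1<s\le2$, $0<b\le T$ and $1\le p\le\infty$. For every $N$ there is a random
$f\in\F_s$ such that every set of at most $N$ sites satisfies
\[
\bbE\|E_N(f,\cdot)\|_{L^p(0,b)}\ge cN^{-\mu(s+1/p)}.
\]
\end{theorem}
\begin{proof}
Let $\delta=c_3N^{-\mu}$ with a small constant $c_3$, let $y=\gamma(0)$, and put
$f=g+\psi_y$. For $t\in[\delta,2\delta]$, the pair $\gamma(-t),y$ shows that
$\omega(f,t)\ge t+\delta^s$. If $E_N(f,t)<\delta^s$, there are sites $z,z'$ with
$f(z')-f(z)>t\ge d(z,z')$. Then $\psi_y(z')>0$, so $z,z'\in B_{3\delta}(y)$, and
\begin{equation}\label{eq:aligned}
t-\delta^s<g(z')-g(z)\le d(z,z')\le t.
\end{equation}
Put $v=\exp_y^{-1}z'-\exp_y^{-1}z$. Taylor's formula gives
$g(z')-g(z)=\langle\dot\gamma(0),v\rangle+O(\delta^2)$ and
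$d(z,z')=|v|+O(\delta^2)$. For small $c_3$, \eqref{eq:aligned} thus implies
$|v|\ge\delta/2$ and
\begin{equation}\label{eq:angle}
\Big|\dot\gamma(0)-\frac v{|v|}\Big|^2
=\frac{2\big(|v|-\langle\dot\gamma(0),v\rangle\big)}{|v|}\le C\delta^{s-1}.
\end{equation}

By Markov's inequality, with probability at least $1/2$ the ball $B_{3\delta}(y)$
contains at most $CN\delta^n$ sites. Condition on such a point $y$. Each pair of
distinct sites in the ball satisfies \eqref{eq:angle} with probability at most
$C\delta^{(s-1)(n-1)/2}$. It satisfies \eqref{eq:aligned} only for $t$ in an interval
of length at most $\delta^s$. So the conditional expected measure of
$\{t\in[\delta,2\delta]:E_N(f,t)<\delta^s\}$ is at most
\[
CN^2\delta^{2n+(s-1)(n-1)/2+s}=C\delta\,N^2\delta^{2/\mu}\le\delta/2,
\]
if $c_3$ is small. Hence $\bbE\|E_N(f,\cdot)\|_{L^1(\delta,2\delta)}\ge\delta^{s+1}/4$.
H\"older's inequality gives the lower bound $\delta^{s+1/p}/4$ in $L^p$.
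\end{proof}

\subsection{Saturation}
\begin{theorem}[No gain beyond two derivatives]\label{thm:saturation}
Let $0<a<b\le\iota/4$. There is a random function $f\in C^\infty(\X)$, with a
deterministic bound on each $C^k$ norm, such that for every $N$ and every set of at
most $N$ sites
\[
\bbE\|E_N(f,\cdot)\|_{L^1(a,b)}\ge cN^{-4/(2n+1)}.
\]
\end{theorem}
\begin{proof}
Choose $0<R<a/4$ so small that every ball $B_R(y)$ is geodesically convex and
$\operatorname{Hess}d(y,\cdot)^2\ge\operatorname{Id}$ on it. Let $\chi_1$ be smooth
and nonincreasing on $[0,\infty)$, with $\chi_1(r)=2R^2-r^2$ for $r\le R$ and
$\chi_1(r)=0$ for $r\ge2R$. Set
\[
f=g+\chi_1(d(\gamma(a),\cdot))-\chi_1(d(\gamma(0),\cdot)).
\]
Let $t=a+\lambda$ with $0\le\lambda\le\lambda_0$, where
$\lambda_0\le\min\{1/2,R,b-a\}$ is a small positive constant. Put
$f_\lambda=f-(1-\lambda)g$, $y=\gamma(-\lambda/2)$ and $y'=\gamma(a+\lambda/2)$. By
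\eqref{eq:calibration}, both points are critical for $f_\lambda$, and
$g(y')-g(y)=d(y,y')=t$.

For small $\lambda_0$, we have $\operatorname{Hess}f_\lambda\le-\frac12\operatorname{Id}$
on $B_R(\gamma(a))$, and $f_\lambda\le f_\lambda(y')-R^2/2$ outside this ball. Hence
$f_\lambda(z')\le f_\lambda(y')-c\,d(z',y')^2$ for all $z'\in\X$. In the same way,
$f_\lambda(z)\ge f_\lambda(y)+c\,d(z,y)^2$ for all $z\in\X$. Since $g$ is
$1$-Lipschitz,
\[
f(z')-f(z)\le f(y')-f(y)-(1-\lambda)\big(t-d(z,z')\big)
-c\big(d(z,y)^2+d(z',y')^2\big).
\]
So $E_N(f,t)<\delta^2$ requires sites $z\in B_{C\delta}(y)$ and
$z'\in B_{C\delta}(y')$ with $0\le t-d(z,z')\le2\delta^2$. By Lemma~\ref{lem:count}
and Fubini's theorem, the expected measure of these $t\in[a,a+\lambda_0]$ is at most
$CN^2\delta^{2n+1}$. This is at most $\lambda_0/2$ if $\delta$ is a small multiple of
$N^{-2/(2n+1)}$. The expected $L^1$ error is then at least $\delta^2\lambda_0/2$.
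\end{proof}

\subsection{Optimal rates}
\begin{corollary}[Optimal consistency rates]\label{cor:minimax}
Let $1<s\le2$, $1\le p\le\infty$ and $0\le a<b\le T$ with $a<\iota/4$. Define
\[
R_N:=\inf_{X_N}\ \sup_{f\in\F_s}\bbE\|E_N(f,\cdot)\|_{L^p(a,b)},
\]
where the infimum runs over all deterministic or random sets of at most $N$ sites,
chosen without knowledge of $f$. Then
\[
R_N\asymp N^{-\kappa}\quad\text{if }a>0,\qquad\qquad
R_N\asymp N^{-\kappa_p}\quad\text{if }a=0,
\]
with two exceptions for $a=0$: the upper bound has an additional factor
$(\log N)^{\kappa_\infty/2}$ if $p=\infty$, and $(\log N)^{1/p}$ in the critical case.
\end{corollary}
\begin{proof}
The upper bounds are Corollaries~\ref{cor:det} and~\ref{cor:rates}. For the lower
bounds, embed $\mathbb R$ linearly and isometrically in $\Y$. Apply
Theorem~\ref{thm:lower1} on a subinterval of $(a,b)\cap(0,\iota/4)$, followed by
H\"older's inequality. If $a=0$, apply Theorem~\ref{thm:lower2} as well. The random
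functions in these theorems do not depend on the sites, so Fubini's theorem extends
both bounds to random sites.
\end{proof}

\section{Examples}\label{sec:examples}
\paragraph{Smooth functions on $\mathbb S^2$.}
Let $f\in C^2(\mathbb S^2)$, and let the sites be independent and uniform. The covering
bound \eqref{eq:DM} gives the order $(\log N/N)^{1/2}$. Corollary~\ref{cor:rates}
gives $N^{-4/5}$ in $L^p(0,\pi)$ for $p<5$ and $N^{-(8+4/p)/11}$ for $5<p<\infty$. In
the uniform norm it gives $N^{-8/11}(\log N)^{4/11}$.

\paragraph{Regular grids on the torus.}
Let $\X=\mathbb R^n/\mathbb Z^n$ and $f(x)=\sin(2\pi x^{(1)})$, where $x^{(1)}$ is the
first coordinate. Then $\omega(f,t)=2\sin(\pi t)$ for $t\le1/2$. On the regular grid of
spacing $h=N^{-1/n}$, first coordinates differ by multiples of $h$. Hence
$\omega_N(f,t)\le\omega(f,h\lfloor t/h\rfloor)$, and
$\|E_N(f,\cdot)\|_{L^1(0,1/4)}\ge cN^{-1/n}$. So a small fill distance alone cannot
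give the faster rates, and random sites outperform the grid by a power of $N$.

\paragraph{The effect of a boundary.}
Let $\X=[0,1]$, $f(x)=2x-x^2$ and $t\in[1/4,1/2]$. Then $\omega(f,t)=f(t)$. For sites
$z\le z'$ with $\tau=z'-z\le t$,
\[
\omega(f,t)-\big(f(z')-f(z)\big)=f(t)-f(\tau)+2z\tau\ge t-\tau+2z\tau\ge|t-z'|/8,
\]
as one sees by treating $\tau\ge1/8$ and $\tau<1/8$ separately. Thus
$E_N(f,t)\ge\operatorname{dist}(t,X_N)/8$, and the $L^1$ error is at least $c/N$ for
any sites. On the circle, the optimal rate is $N^{-4/3}$. The assumption that the
manifold has no boundary therefore cannot simply be dropped.

\section{Conclusion}\label{sec:conclusion}
The accuracy of the discrete modulus of continuity is determined by the pairs of data
sites. For independent sites in a compact metric space, the pair capacity describes
the error of each continuous function from above and from below. For smooth functions
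on closed manifolds, both explicit and random sites converge polynomially faster than
the covering bound, and we have determined the optimal exponents on $\F_s$ in all
$L^p$ norms. The two logarithmic factors in Corollary~\ref{cor:minimax} remain open,
as do the optimal rates on domains with boundary in dimension $n\ge2$.

\end{document}
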